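# Perturbed Algorithms for Well-Posed Classes of Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a class of inclusions $0\in T(u)-A(u)+\partial\varphi(g(u))$ in Hilbert spaces, defined by Lipschitz bounds and any further quadratic inequalities between increments, with $g$ strongly monotone if these involve $\partial\varphi\circ g$. We prove that if every member has exactly one solution, then one explicit iteration with fixed coefficients solves them all at a linear rate. It still converges under vanishing errors and Mosco perturbations within the class. For two-point inequalities on the whole operator, with $g$ strongly monotone and under a normalization, we decide solvability by a test on scalars, construct the iteration, and determine the optimal dimension-free deterministic cost up to a fixed power.

## 1. Introduction and Preliminaries

In [12], Hassouni and Moudafi studied the following problem. Let $H$ be a real Hilbert space, let $T,A,g:H\to H$, and let $\varphi$ be a proper, convex, lower semicontinuous function on $H$. Put $F=T-A$.

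Find $u\in H$ such that
$$0\in F(u)+\partial\varphi(g(u)).\tag{1.1}$$

An indicator function $\varphi$ gives a general variational inequality, and the classical one if $g$ is the identity $I$. The indicator of a cone gives an implicit complementarity problem.

For $\alpha>0$ let $J=J_\alpha^\varphi=(I+\alpha\partial\varphi)^{-1}$. This map is nonexpansive, and the solutions of (1.1) are the zeros of the residual
$$R(u)=g(u)-J\big(g(u)-\alpha F(u)\big).\tag{1.2}$$
The method of [12] is
$$u_{n+1}=u_n-R(u_n),\tag{1.3}$$
perturbed by errors $e_n\to0$ and by approximations $\varphi_n$ of $\varphi$. Its convergence is proved for strongly monotone $T,g$ and Lipschitz $T,A,g$, under smallness conditions on the constants.

Later work has treated other hypotheses one list at a time. Examples are maximal monotone operators in place of $\partial\varphi$ [1], monotone pairs [14], semimonotone operators [7], and $\rho$-cohypomonotone inclusions with an $L$-Lipschitz single-valued part and $\rho L<1$ [2]. All these monotonicity conditions are quadratic inequalities between increments. We ask which lists of such inequalities admit a convergent perturbed algorithm at all.

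Section 2 shows that unique solvability is enough. If a list, in the sense of Definition 2.1, guarantees existence and uniqueness in every Hilbert space, then it admits a linearly convergent iteration that uses only values of $T,A,g,J$. No further smallness condition is needed.

Section 3 takes $g$ strongly monotone and treats two-point hypotheses on $F\circ g^{-1}+\partial\varphi$. Under a normalization, they guarantee solvability exactly when they exclude the maps $-\lambda I$, $0\le\lambda\le L$, where $L$ is the Lipschitz bound for $F\circ g^{-1}$. We give the algorithm and bound the optimal cost from both sides. One consequence is that solvable problems have polynomial, dimension-free complexity when the angle between increments is bounded by any fixed number below $\pi$; monotonicity is the bound $\pi/2$. Another is a linearly convergent projection method with fixed coefficients for complementarity problems with Lipschitz uniform P-functions.

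Several tools are borrowed. Lemma 2.3 uses the compactness argument behind Herbrand's theorem; see Goldbring [10] for metric structures and Kohlenbach [13] for related uniformity principles. The separation step in Theorem 2.1 resembles Amar's use of the minimax theorem [3]. Existence in Section 3 is an instance of the method of continuity; compare [6]. Gaponenko [9] turned that method into nested iterations for monotone equations, and our recursion has the form of a multigrid W-cycle [11]. The plane set $\Omega$ below is a scaled relative graph [19]. The lower bounds combine Nemirovsky's rotation argument [16] with potential theory, which is also used in [5].

## 2. Perturbed Iterative Algorithms

Fix $\alpha>0$. A *problem* is a tuple $P=(H,T,A,g,\varphi)$. A *state* of $P$ is a tuple
$$s=(u,\,g(u),\,T(u),\,A(u),\,v,\,\xi),\qquad u\in H,\quad \xi\in\partial\varphi(v).$$
It is *matched* if $v=g(u)$.

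**Definition 2.1.** A *quadratic hypothesis* is an inequality
$$\sum_{i,j=1}^{6m}c_{ij}\langle z_i,z_j\rangle\ge0$$
with fixed real coefficients, where $z_1,\dots,z_{6m}$ are the components of $s_1-s_0,\dots,s_m-s_0$. It is *free* if it is imposed on all states $s_0,\dots,s_m$, and *coupled* if it is imposed only on matched states.

A *quadratic class* $\mathcal K$ consists of all problems, in all real Hilbert spaces, that satisfy a given finite or infinite list of such hypotheses. The list must contain Lipschitz bounds for $T,A,g$. If it contains a coupled hypothesis, it must also contain
$$\langle g(u)-g(u'),u-u'\rangle\ge\delta\|u-u'\|^2\tag{2.1}$$
for some $\delta>0$.

The assumptions of [12], with their constants fixed, define such a class. Relaxed cocoercivity, monotonicity of a pair, and cyclic monotonicity are also allowed. In any quadratic class the residuals have a common Lipschitz constant $\Lambda>0$.

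**Definition 2.2.** A *scheme* is a finite expression built from a variable $u$ by real linear combinations and applications of the symbols $T,A,g,J$.

A scheme defines a map $H\to H$ in every problem, with coefficients that do not depend on the problem. The right side of (1.3) is an example.

**Algorithm 2.1.** Given a scheme $S$ and $u_0\in H$, set
$$u_{n+1}=S_n(u_n)+e_n,$$
where $S_n$ is $S$ evaluated with $J_\alpha^{\varphi_n}$ in place of $J$.

As in [12], the perturbations are to satisfy
$$\|e_n\|\to0,\qquad J_\alpha^{\varphi_n}(x)\to J_\alpha^\varphi(x)\quad\text{for all }x\in H.\tag{2.2}$$
The second condition holds when $\varphi_n\to\varphi$ in the sense of Mosco [4].

We first record how problems may be transformed. Call $P$ *centered* if $T(0)=A(0)=g(0)=0$, in which case $R(0)=-J(0)$. Call it *normalized* if also $\|R(0)\|=1$. For $a\in H$ and $\rho>0$, define a centered problem $P_{a,\rho}$ by
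$$\tilde T(x)=\frac{T(a+\rho x)-T(a)}{\rho},\qquad 
\tilde\varphi(v)=\frac{\varphi(g(a)+\rho v)+\rho\langle F(a),v\rangle}{\rho^2},$$
with $\tilde A,\tilde g$ defined like $\tilde T$. Then
$$\tilde J(x)=\frac{J(g(a)-\alpha F(a)+\rho x)-g(a)}{\rho},\qquad 
\tilde R(x)=\frac{R(a+\rho x)}{\rho}.\tag{2.3}$$

**Lemma 2.1.** *A quadratic class is closed under the following operations:*

(i) *passing from $P$ to $P_{a,\rho}$;*

(ii) *restriction to a closed linear subspace invariant under $T,A,g,J$;*

(iii) *finite or countable Hilbert sums of centered problems with $\sum\|R_n(0)\|^2<\infty$;*

(iv) *ultraproducts of sequences of normalized problems.*

*Proof.* In (i), all states undergo one translation and one dilation, and matched states correspond to matched states.

In the other cases we apply the operation to $T,A,g,J$ and then recover $\varphi$. By Rockafellar's theorem [18], a nonempty cyclically monotone subset of $H\times H$ lies in the graph of the subdifferential of a proper, convex, lower semicontinuous function. Hence, if $J:H\to H$ and the set
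$$\{(Jx,(x-Jx)/\alpha):x\in H\}$$
is cyclically monotone, then $J=J^\varphi_\alpha$ for some $\varphi$, and this set is the whole graph of $\partial\varphi$. Cyclic monotonicity is itself a list of free hypotheses. It therefore suffices to check that hypotheses pass to the new tuples
$$(u,g(u),T(u),A(u),Jx,(x-Jx)/\alpha).$$

In (ii) these are states of the original problem. In (iii) the Lipschitz bounds make the coordinatewise maps well defined, and we add the inequalities of the summands.

For (iv), fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultraproduct is the Hilbert space of bounded sequences $(x_n)$, $x_n\in H_n$, with inner product $\lim_{\mathcal U}\langle x_n,y_n\rangle$, modulo null sequences. The maps act coordinatewise. They are well defined because they are uniformly Lipschitz and uniformly bounded at $0$. Free hypotheses pass to the limit.

If there are coupled hypotheses, (2.1) holds, so each $g_n$ is onto with a $1/\delta$-Lipschitz inverse [20]. When $g(u)=Jx$ in the ultraproduct, the sequence $g_n^{-1}(J_nx_n)$ represents $u$. Thus each matched state is represented by matched states, and coupled hypotheses pass to the limit too. ∎

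**Lemma 2.2.** *If every problem in $\mathcal K$ has a solution, there is $\kappa>0$ such that*
$$\operatorname{dist}(u,R^{-1}(0))\le\kappa\|R(u)\|\qquad\text{for all }P\in\mathcal K,\ u\in H.$$

*Proof.* Otherwise there are $P_n$ and $a_n$ with
$$\rho_n:=\operatorname{dist}(a_n,R_n^{-1}(0))>2^n\|R_n(a_n)\|.$$
In $(P_n)_{a_n,\rho_n}$ the residual at $0$ has norm less than $2^{-n}$, and every solution has norm at least $1$. The Hilbert sum of these problems belongs to $\mathcal K$ and has no solution. ∎

**Lemma 2.3.** *Suppose every problem in $\mathcal K$ has a solution, and let $\varepsilon>0$. There are schemes $t_1,\dots,t_m$ such that*
$$\min_{j\le m}\|R(t_j(0))\|<\varepsilon$$
*in every normalized problem of $\mathcal K$.*

*Proof.* Enumerate the schemes with rational coefficients as $t_1,t_2,\dots$. If the assertion fails, then for each $n$ there is a normalized $P_n\in\mathcal K$ with $\|R_n(t_j(0))\|\ge\varepsilon$ for $j\le n$. In the ultraproduct, $\|R(t_j(0))\|\ge\varepsilon$ for every $j$.

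The set of points $t_j(0)$ is closed under rational linear combinations and under $T,A,g,J$. Its closure $V$ is therefore an invariant closed linear subspace. The restriction to $V$ belongs to $\mathcal K$, and $\|R\|\ge\varepsilon$ on $V$ by continuity. This contradicts solvability. ∎

**Theorem 2.1.** *Let $\mathcal K$ be a quadratic class.*

(a) *Every problem in $\mathcal K$ has a solution if and only if there are schemes $S^1,\dots,S^m$ and a constant $C$ such that, for all $P\in\mathcal K$ and $u\in H$,*
$$\max_j\|S^j(u)-u\|\le C\|R(u)\|,\qquad \min_j\|R(S^j(u))\|\le\tfrac12\|R(u)\|.$$

(b) *Every problem in $\mathcal K$ has exactly one solution if and only if there is a single scheme $S$ with the following property. In each $P\in\mathcal K$, the fixed points of $S$ are the solutions, and there is $u^*$ such that*
$$\|S(u)-u^*\|\le\tfrac12\|u-u^*\|\qquad\text{for all }u\in H.\tag{2.4}$$

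(c) *Let $S$ be as in* (b). *Suppose $P$ and all the problems $(H,T,A,g,\varphi_n)$ belong to $\mathcal K$, and* (2.2) *holds. Then Algorithm 2.1 converges strongly to the solution of $P$ from every starting point.*

*Proof.* For a scheme $t$, let $\hat t(u)$ be $u$ plus the value of $t(0)$ in $P_{u,1}$. The formulas defining $P_{u,1}$ show that $\hat t$ is again a scheme. Induction on the expression $t$ gives two facts. The value of $t(0)$ in $P_{u,\rho}$ is $(\hat t(u)-u)/\rho$, and
$$\|\hat t(u)-u\|\le C_t\|R(u)\|,\tag{2.5}$$
with $C_t$ independent of $P\in\mathcal K$ and of $u$. If $R(u)\ne0$, the choice $\rho=\|R(u)\|$ makes $P_{u,\rho}$ normalized.

(a) Apply Lemma 2.3 with $\varepsilon=1/2$ and put $S^j=\hat t_j$. Both inequalities follow from (2.3) and (2.5).

Conversely, move at each step to a point $S^j(u)$ of smallest residual. The residuals and step lengths are bounded by geometric sequences, so the iterates converge to a zero of $R$.

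(b) Inequality (2.4) makes $u^*$ the only fixed point of $S$, which proves sufficiency.

For necessity, put $\eta=1/(2\Lambda)$ and take $t_1,\dots,t_m$ from Lemma 2.3 with $\varepsilon=\eta/\kappa$. Writing $u^*$ for the solution of $P$, consider
$$Y=\big\{(\|t_j(0)-u^*\|^2)_{j\le m}:P\in\mathcal K\text{ normalized}\big\}\subset\mathbb R^m.$$
If $Y$ is empty, all residuals vanish and $S(u)=u$ will do. Otherwise, Lemma 2.2 and uniqueness show that $Y$ is disjoint from the open orthant $\{y:y_j>\eta^2\text{ for all }j\}$.

The set $Y$ is convex. Indeed, let $P,P'$ give the points $y,y'$, and let $0<\theta<1$. The Hilbert sum of $P_{0,\theta^{-1/2}}$ and $P'_{0,(1-\theta)^{-1/2}}$ is normalized and gives the point $\theta y+(1-\theta)y'$.

Separating $Y$ from the orthant yields weights $p_j\ge0$ with sum $1$ such that $\sum p_jy_j\le\eta^2$ on $Y$. Put $t=\sum p_jt_j$. By convexity of the squared norm, $\|t(0)-u^*\|\le\eta$ in every normalized problem. Hence $S=\hat t$ satisfies
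$$\|S(u)-u^*\|\le\eta\|R(u)\|\le\tfrac12\|u-u^*\|$$
whenever $R(u)\neq0$. If $R(u)=0$, then $S(u)=u=u^*$ by (2.5).

(c) Let $u_n^*$ solve the problem with $\varphi_n$. The maps $J_\alpha^{\varphi_n}$ are nonexpansive and converge pointwise. Induction on the expression $S$ therefore gives $S_n(u^*)\to S(u^*)=u^*$. By (2.4) for the $n$th problem,
$$\|u_n^*-u^*\|\le2\|S_n(u^*)-u^*\|\to0,$$
and
$$\|u_{n+1}-u^*\|\le\tfrac12\|u_n-u^*\|+\tfrac32\|u_n^*-u^*\|+\|e_n\|.$$
Thus $\limsup\|u_n-u^*\|$ is finite and at most half of itself, so it is zero. ∎

*Remark.* Solvability in finite dimensions would not suffice. Take $g=I$, $A=0$, $\varphi=0$, and let $T$ be any isometry. Every such problem in $\mathbb R^n$ has exactly one solution. Now let $T(u)=Uu-b_1$, where $U$ permutes an orthonormal basis $b_1,\dots,b_n$ cyclically. The solution is $b_n$. For any given scheme, $S(0)$ is orthogonal to $b_n$ when $n$ is large, so (2.4) fails.

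## 3. An Explicit Algorithm and Its Cost

From now on $g$ satisfies (2.1) and is $\sigma$-Lipschitz, and for some $L>0$,
$$\|F(u)-F(u')\|\le L\|g(u)-g(u')\|.\tag{3.1}$$
Every Lipschitz $F$ satisfies (3.1) for a suitable $L$. We take $\alpha=1/(12L)$ and put $M=F\circ g^{-1}+\partial\varphi$. For $w\in M(v)$ and $w'\in M(v')$ we write $\Delta v=v-v'$ and $\Delta w=w-w'$. The condition that replaces monotonicity is
$$\|\Delta w+\lambda\Delta v\|\ge d(\lambda)\|\Delta v\|\qquad\text{for all such increments}.\tag{3.2}$$

The algorithm does not evaluate $g^{-1}$. Zarantonello's map $u\mapsto u-\delta\sigma^{-2}(g(u)-v)$ is a contraction of ratio $(1-\delta^2/\sigma^2)^{1/2}$ [20]. Let $Z_v$ be its $\ell$th iterate, where $\ell$ depends only on $\sigma/\delta$ and is chosen so that
$$\|g(Z_v(u))-v\|\le\tfrac1{12}\|g(u)-v\|.$$

**Algorithm 3.1.** Choose $12L=\lambda_0>\dots>\lambda_K\ge0$ with
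$$\lambda_{k-1}-\lambda_k\le d(\lambda_{k-1})/5.\tag{3.3}$$
For $y\in H$, define procedures $W_k(y)$ acting on pairs $(u,x)\in H\times H$.

* $W_0(y)$ performs twice the *basic step*
$$x\leftarrow\alpha(y-F(u)),\qquad u\leftarrow Z_{Jx}(u).$$
* For $k\ge1$, $W_k(y)$ performs the following twice: compute $y'=y+(\lambda_{k-1}-\lambda_k)Jx$ from the current $x$, and apply $W_{k-1}(y')$.

Thus $W_K$ consists of $2^{K+1}$ basic steps. We measure its progress by
$$r_\lambda(u,x;y)=L\|g(u)-Jx\|+\Big\|F(u)+\frac{x-Jx}{\alpha}+\lambda Jx-y\Big\|.$$

The vector $w=F(g^{-1}(Jx))+(x-Jx)/\alpha$ belongs to $M(Jx)$, and $\|w+\lambda Jx-y\|\le r_\lambda(u,x;y)$ by (3.1). Hence (3.2) gives
$$d(\lambda)\|Jx-Jx'\|\le r_\lambda(u,x;y)+r_\lambda(u',x';y).\tag{3.4}$$
Put $h(u)=g(u)-\alpha F(u)$. We also have
$$r_0(u,h(u);0)=13L\|R(u)\|,\qquad \|R(u)\|\le\frac2L\,r_0(u,x;0).\tag{3.5}$$
The equality follows by substitution. The inequality follows from
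$$\|R(u)\|\le\|g(u)-Jx\|+\|x-h(u)\|\le2\|g(u)-Jx\|+\|x-Jx+\alpha F(u)\|.$$

**Lemma 3.1.** *If* (3.2) *holds at $\lambda_0,\dots,\lambda_{K-1}$, then for each $k\le K$ the procedure $W_k(y)$ divides $r_{\lambda_k}(\cdot,\cdot\,;y)$ by at least $4$.*

*Proof.* Let $k=0$. Since $\lambda_0=1/\alpha$, the two terms of $r_{\lambda_0}$ are
$$a=L\|g(u)-Jx\|,\qquad b=\|F(u)+x/\alpha-y\|.$$
Put $s=a+b/12$, and let primes denote values after one basic step. Then $\|x'-x\|=\alpha b$, so $L\|g(u)-Jx'\|\le s$. It follows that
$$a'\le\frac{s}{12},\qquad b'=\|F(u')-F(u)\|\le\frac{13s}{12},\qquad s'\le\frac{25s}{144}.$$
After the second step, $r_{\lambda_0}\le\frac{14}{12}\cdot\frac{25}{144}\,s\le\frac14(a+b)$.

Assume the assertion for $k-1$, and consider one of the two passes of $W_k(y)$, leading from $(u,x)$ to $(u',x')$. By the choice of $y'$,
$$r:=r_{\lambda_k}(u,x;y)=r_{\lambda_{k-1}}(u,x;y').$$
By induction, $r_{\lambda_{k-1}}(u',x';y')\le r/4$. Then (3.3) and (3.4) give $(\lambda_{k-1}-\lambda_k)\|Jx'-Jx\|\le r/4$. Therefore
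$$r_{\lambda_k}(u',x';y)\le r_{\lambda_{k-1}}(u',x';y')+(\lambda_{k-1}-\lambda_k)\|Jx'-Jx\|\le r/2.$$
Two passes give the factor $1/4$. ∎

**Theorem 3.1.** *Suppose* (3.2) *holds on $[0,12L]$ with a positive $1$-Lipschitz function $d$. Then* (1.1) *has exactly one solution. One can choose $\lambda_K=0$ with*
$$K\le1+6\int_0^{12L}\frac{d\lambda}{d(\lambda)}.\tag{3.6}$$
*Let $\Phi(u)$ be the first component of the result of three applications of $W_K(0)$ to $(u,h(u))$. Then*
$$\|R(\Phi(u))\|\le\tfrac12\|R(u)\|.$$
*An iterate $S=\Phi^p$, with $p$ depending only on $\sigma/\delta$ and $L/d(0)$, satisfies* (2.4). *Algorithm 2.1 with this $S$ converges strongly to the solution under* (2.2), *provided each $\varphi_n$ also satisfies* (3.2) *with the same $d$.*

*Proof.* Take $\lambda_k=\max\{0,\lambda_{k-1}-d(\lambda_{k-1})/5\}$. On $[\lambda_k,\lambda_{k-1}]$ we have $d\le\frac65d(\lambda_{k-1})$. Each of these intervals, except possibly the last, contributes at least $1/6$ to the integral. This proves (3.6).

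Lemma 3.1 and (3.5) give $\|R(\Phi(u))\|\le\frac{26}{64}\|R(u)\|$. By (2.1), (3.4) and (3.5),
$$\|u-u'\|\le\kappa\big(\|R(u)\|+\|R(u')\|\big),\qquad \kappa=\frac1\delta\Big(1+\frac{13L}{d(0)}\Big).$$
So the iterates of $\Phi$ form a Cauchy sequence, and its limit is the only zero of $R$. Since $R$ is $3\sigma$-Lipschitz, (2.4) holds once $2^p\ge6\sigma\kappa$. The last assertion follows as in Theorem 2.1(c). ∎

We now show that this result is sharp. Let $\mathcal Q$ be any family of triples $(a,b,c)\in\mathbb R^3$, and fix $L$ and $\delta\le1\le\sigma$. Let $\mathcal K(\mathcal Q)$ consist of the problems of this section that satisfy
$$a\|\Delta v\|^2+b\langle\Delta v,\Delta w\rangle+c\|\Delta w\|^2\ge0\qquad\text{for all }(a,b,c)\in\mathcal Q.$$
Put
$$\Omega=\{z\in\mathbb C:a+b\operatorname{Re}z+c|z|^2\ge0\text{ for all }(a,b,c)\in\mathcal Q\},\qquad E=\Omega\cap\{|z|\le L\}.$$
Both sets are closed and symmetric about the real axis. Their images under $z\mapsto(\operatorname{Re}z,|z|^2)$ are convex.

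To an increment with $\Delta v\ne0$ associate a number $z$ by
$$\operatorname{Re}z=\frac{\langle\Delta v,\Delta w\rangle}{\|\Delta v\|^2},\qquad |z|=\frac{\|\Delta w\|}{\|\Delta v\|}.$$
The increment satisfies $\mathcal Q$ exactly when $z\in\Omega$, and
$$\|\Delta w+\lambda\Delta v\|=|z+\lambda|\,\|\Delta v\|.\tag{3.7}$$

Let $N(\mathcal Q)$ be the least $N$ with the following property. In each dimension $n$, some deterministic algorithm makes at most $N$ evaluations of $F,g,J$ and returns $u$ with $\|R(u)\|\le\frac12\|R(0)\|$, for every problem of $\mathcal K(\mathcal Q)$ on $\mathbb R^n$. The algorithm may be adaptive and may evaluate at any points. If there is no such $N$, put $N(\mathcal Q)=\infty$.

For a compact connected set $E'\subset\mathbb C$ with more than one point, let $G_{E'}$ be the Green function of the unbounded component of its complement, with pole at infinity and extended by zero elsewhere. On that component $G_{E'}=\log|\Psi|$, where $\Psi$ is the conformal map onto $\{|\zeta|>1\}$ with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. We refer to [17] for harmonic measure and Koebe's one-quarter theorem.

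**Lemma 3.2.** *Let $E'\subset E\setminus\{0\}$ be such a set, symmetric about the real axis, and suppose $(2N+2)G_{E'}(0)<\log2$. In some finite dimension, every deterministic algorithm with $N$ evaluations fails to halve the residual on a problem of $\mathcal K(\mathcal Q)$. That problem can be taken with $g=I$, $\varphi=0$, and $F$ affine, its linear part being normal with spectrum in $E'$.*

*Proof.* Put $m=2N+2$. Let $\nu$ be harmonic measure at $0$ for the component of the complement of $E'$, in the Riemann sphere, that contains $0$. For a real polynomial $p$ with $\deg p\le m$ and $p(0)=1$,
$$\int|p|^2\,d\nu\ge e^{-2mG_{E'}(0)}>\tfrac14.\tag{3.8}$$
This follows from the subharmonicity of $|p/\Psi^m|^2$, or of $|p|^2$ if the component is bounded. Only finitely many moments of $\nu$ occur in (3.8). By Carathéodory's theorem we may therefore take $\nu$ finitely supported in $E'$.

Regard $H=L^2(\nu;\mathbb C)$ as a real Hilbert space. Let $B$ be multiplication by $z$, and let $f$ be the constant function $1$. Then $\|B\|\le L$ and
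$$(\|x\|^2,\langle x,Bx\rangle,\|Bx\|^2)=\int(1,\operatorname{Re}z,|z|^2)\,|x|^2\,d\nu.$$
Hence $F(u)=QBQ^{-1}u-Qf$ defines a problem of the class for every orthogonal $Q$. In these problems $R=\alpha F$, and only evaluations of $F$ carry information.

Since $B$ is invertible, (3.8) shows that $f,Bf,\dots,B^mf$ are linearly independent. Let $V_j$ be the span of the first $j$ of them. We choose $Q$ while the algorithm runs, beginning with any isometry on $V_1$.

Suppose $Q$ is fixed on $V_{2j-1}$ when the $j$th query $x_j$ is made. Extend it isometrically to $V_{2j}$ so that $x_j\in QV_{2j}$, and then isometrically to $V_{2j+1}$. The answer $F(x_j)$ is now determined and is unaffected by later extensions.

In the same way, place the output $u$ in $QV_{2N+2}$, and complete $Q$. Then $F(u)=-Qp(B)f$ for a polynomial $p$ as in (3.8). Thus $\|R(u)\|>\frac12\|R(0)\|$. ∎

The normalization in the next theorem says that the hypotheses admit the elementary maps $bI$, $L/2\le b\le L$.

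**Theorem 3.2.** *Assume $[L/2,L]\subset\Omega$. The following are equivalent:*

(i) *every problem in $\mathcal K(\mathcal Q)$ has a solution;*

(ii) *$N(\mathcal Q)<\infty$;*

(iii) *$\Omega\cap[-L,0]=\emptyset$.*

*When they hold, Theorem 3.1 applies to the whole class with one function $d$, and*
$$\frac1{40}\,e^{\mathcal I/4}-1\le N(\mathcal Q)\le C\,e^{55\,\mathcal I},\qquad 
\mathcal I=\int_0^L\frac{d\lambda}{\operatorname{dist}(-\lambda,E)},\tag{3.9}$$
*where $C$ depends only on $\sigma/\delta$.*

*Proof.* Dividing $F$ and $\varphi$ by $L$, we may assume $L=1$.

*Failure of* (iii). If $0\in\Omega$, take $g=I$, $\varphi=0$ and $F$ a nonzero constant. This contradicts (i) and (ii).

Suppose $-a\in\Omega$ with $0<a\le1$. By the convexity noted above, the circle $E'$ with diameter $[-a,1]$ lies in $E$. It surrounds $0$, so $G_{E'}(0)=0$ and Lemma 3.2 contradicts (ii).

Next let $U$ be the unilateral shift on $\ell^2$, and put
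$$B=\tfrac{1-a}2I+\tfrac{1+a}2U.$$
Then $\|B\|\le1$, and every increment of $B$ has its number $z$ on $E'$. The vector $f=\big((\frac{a-1}{a+1})^n\big)_{n\ge0}$ is nonzero and satisfies $B^*f=0$. Hence $Bu=f$ has no solution, which contradicts (i).

*The upper bound.* Assume (iii). By (3.7) and the monotonicity of $M+I$, inequality (3.2) holds with
$$d(\lambda)=\max\{\operatorname{dist}(-\lambda,\Omega),\ \lambda-1\}.$$
This function is positive and $1$-Lipschitz. Theorem 3.1 gives (i) and (ii), with $N(\mathcal Q)\le C2^K$.

To estimate $K$, put $d_E(\lambda)=\operatorname{dist}(-\lambda,E)$ and $\eta=d(1)$. We claim that
$$d_E(1)^2\le9\eta.$$
For $\eta\ge1/4$ this follows from $1/2\in E$. Otherwise choose $z\in\Omega$ with $|z+1|=\eta$, so that $|z|^2\le1+9\eta/4$. In the coordinates $(\operatorname{Re}z,|z|^2)$, combine $z$ and $1/2$ with weights $1-3\eta$ and $3\eta$. The resulting point $z'\in\Omega$ satisfies $|z'|\le1$ and $|z'+1|^2\le\eta^2+27\eta/4\le9\eta$. This proves the claim.

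Since $d_E$ is $1$-Lipschitz, $\mathcal I\ge\log(1+1/d_E(1))$. Together with the claim, this gives $1+11/\eta\le100e^{2\mathcal I}$.

If $\lambda\le1$ and $d(\lambda)\le1-\lambda$, a nearest point of $\Omega$ to $-\lambda$ lies in $E$, so $d(\lambda)=d_E(\lambda)$. In every other case $d(\lambda)\ge|\lambda-1|$. As also $d(\lambda)\ge\eta-|\lambda-1|$, we then have $3d(\lambda)\ge\eta+|\lambda-1|$. Consequently
$$\int_0^{12}\frac{d\lambda}{d(\lambda)}\le\mathcal I+6\log(1+11/\eta)\le13\,\mathcal I+28.$$
By (3.6), $K\le78\,\mathcal I+169$, and the upper bound follows.

*The lower bound.* The upper and lower halves of $E$ are homeomorphic to convex sets and share the point $1$, so $E$ is connected. By (iii), the ray $(-\infty,0]$ lies in the unbounded component of its complement. By symmetry, $\Psi$ is real, negative and increasing on this ray.

Put $\psi(\lambda)=|\Psi(-\lambda)|-1$. Apply Koebe's theorem to $\Psi^{-1}$ on the disc of center $\Psi(-\lambda)$ and radius $\psi(\lambda)$. It gives
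$$d_E(\lambda)\ge\frac{\psi(\lambda)}{4\psi'(\lambda)},$$
and hence $\psi(0)\le\psi(1)e^{-\mathcal I/4}$.

Since $E\supset[1/2,1]$, comparison with the Green function of that segment gives $|\Psi(-1)|\le7+\sqrt{48}<14$. Thus $G_E(0)\le\psi(0)\le13e^{-\mathcal I/4}$. Lemma 3.2 yields
$$N(\mathcal Q)\ge\frac{\log2}{26}\,e^{\mathcal I/4}-1,$$
which completes the proof. ∎

The first application needs neither strong monotonicity of $M$ nor uniqueness.

**Corollary 3.1.** *Let $0<\beta\le\pi/2$. Suppose* (1.1) *has a solution $u^*$, and all increments of $M$ satisfy*
$$\langle\Delta w,\Delta v\rangle\ge-\cos\beta\,\|\Delta w\|\,\|\Delta v\|.\tag{3.10}$$
*Given $u_0$, put $D=\|g(u_0)-g(u^*)\|$. For $0<\varepsilon<1$, Algorithm 3.1 finds $u$ with $\|R(u)\|\le\varepsilon D$ in $O(\varepsilon^{-3.5/\sin\beta})$ evaluations, where the constant depends only on $\beta$ and $\sigma/\delta$.*

*For small $\varepsilon$, any deterministic method valid in all dimensions needs at least $c_\beta\,\varepsilon^{-\pi/(2\beta)}$ evaluations in the worst case, with $c_\beta>0$. This holds even for $g=I$ and $\varphi=0$.*

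*Proof.* Condition (3.10) is equivalent to (3.2) for all $\lambda>0$ with $d(\lambda)=\lambda\sin\beta$. Take $\lambda_k=12L(1-\frac15\sin\beta)^k$, and stop at the first $K$ for which
$$\lambda:=\lambda_K\le\tfrac18\varepsilon L\sin\beta.$$
Put $y=\lambda g(u_0)$. At $(u_0,h(u_0))$ we have $r_\lambda\le13L\|R(u_0)\|\le39LD$. After $O(\log(2/\varepsilon))$ applications of $W_K(y)$, we reach a pair with $r_\lambda(u,x;y)\le\lambda D$.

The pair $(u^*,h(u^*))$ has $r_\lambda=\lambda D$. So (3.4) gives $\|Jx-g(u^*)\|\le2D/\sin\beta$, and
$$r_0(u,x;0)\le\lambda D+\lambda\|Jx-g(u_0)\|\le\frac{4\lambda D}{\sin\beta}.$$
By (3.5), $\|R(u)\|\le\varepsilon D$. The count follows from $2^K=O(\varepsilon^{-5\log2/\sin\beta})$ and $5\log2<3.5$.

For the lower bound let $L=1$ and $u_0=0$. Here $\Omega$ is the closed sector $|\arg z|\le\pi-\beta$. Put
$$E_0=\Omega\cap\{|z|\le\tfrac12\},\qquad \mu=24\varepsilon/\sin\beta,\qquad E'=E_0+\mu,$$
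and assume $\mu\le1/4$. Then $E'\subset E$, and $|z|\ge\mu\sin\beta$ on $E'$. The problems of Lemma 3.2 therefore have $D\le12\|R(0)\|/(\mu\sin\beta)$, that is, $\varepsilon D\le\frac12\|R(0)\|$.

The function $G_{E_0}$ vanishes on the sides of the missing sector. It is bounded by an absolute constant on $|z|=1/2$, because $E_0\supset[0,1/2]$. The harmonic measure at $-\mu$ of the arc of that sector is $\frac4\pi\arctan\big((2\mu)^{\pi/(2\beta)}\big)$. Hence
$$G_{E'}(0)=G_{E_0}(-\mu)=O\big((2\mu)^{\pi/(2\beta)}\big),$$
and Lemma 3.2 gives the bound. ∎

For $\beta<\pi/2$, this class contains multiplication by $te^{i(\pi-\beta)}$ on $\mathbb C$ for every small $t>0$. It is therefore not contained in the $\rho$-cohypomonotone class for any $\rho$. The two exponents in Corollary 3.1 differ by a factor of at most $3.5$; we do not determine the exact one. For monotone problems, the known specialized methods are faster than Algorithm 3.1.

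For the second application let $H$ be a real $L^2$ space, possibly $\mathbb R^n$. Call $\varphi$ *local* if $(\xi-\xi')(v-v')\ge0$ almost everywhere whenever $\xi\in\partial\varphi(v)$ and $\xi'\in\partial\varphi(v')$. The indicators of the positive cone and of order intervals are local.

**Corollary 3.2.** *Suppose that, for some $\mu>0$ and all $u,u'$,*
$$\int\big[(F(u)-F(u'))\,(g(u)-g(u'))\big]_+\ge\mu\|g(u)-g(u')\|^2.\tag{3.11}$$
*For every local $\varphi$, problem* (1.1) *has exactly one solution, and the scheme $S$ of Theorem 3.1, with $d\equiv\mu$, converges to it linearly. Algorithm 2.1 converges strongly for all local $\varphi_n$ and errors $e_n$ satisfying* (2.2).

*Proof.* Locality gives, for $\lambda\ge0$, $v=g(u)$ and $v'=g(u')$,
$$(\Delta w+\lambda\Delta v)\,\Delta v\ge(F(u)-F(u'))\,\Delta v\quad\text{almost everywhere}.$$
Take positive parts, integrate, and use the Cauchy–Schwarz inequality. This gives (3.2) with $d\equiv\mu$ for every local function, so Theorem 3.1 applies. ∎

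*Remark.* In $\mathbb R^n$ with $g=I$, every uniform P-function satisfies (3.11). Existence for the complementarity problem is then due to Moré [15], and methods using derivatives are described in [8]. Corollary 3.2 uses only function values and proximal steps, with coefficients independent of the dimension.

Iteration (1.3) cannot do this. Let $F=I+3U$, where $U$ permutes the three coordinates of $\mathbb R^3$ cyclically. All principal minors are positive, so $F$ is a uniform P-function. Yet two eigenvalues have real part $-1/2$. With $g=I$ and $\varphi=0$, iteration (1.3) diverges from almost every starting point for every $\alpha>0$.
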